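# Trading Distance for Norm: A Short Convergence Proof for Multi-Hyperplane Machines with Pruning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Adaptive Multi-hyperplane Machine (AMM) of Wang, Djuric, Crammer and Vucetic is trained by stochastic gradient descent and kept small by deleting weights. Its main theorem bounds the average excess objective of this procedure. The published proof tracks the distance to the optimum, which a deletion can increase. It needs auxiliary bounds on the iterates, the optimum, the distance between them, and the perturbed gradient. We give a proof that needs none of these. It tracks the norm of the model, which a deletion cannot increase, and consists of squaring the update rule and summing it. The proof invokes no outside result, holds against every comparator, and gives smaller constants. In particular, the pruning constant leaves the logarithmic term and enters the other term linearly rather than quadratically.

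**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-hyperplane machines, Weight pruning, Regret bounds, Perceptron

## 1. INTRODUCTION

A classifier trained on a long stream of examples must often discard part of its model to remain affordable. It is then important to know how much the discarding costs. AMM [14], later extended in [2], is a natural case study. It keeps several hyperplanes per class, trains them by Stochastic Gradient Descent (SGD) in the manner of Pegasos [11], and periodically deletes the small ones. Theorem 3 of [14], which contains Theorem 1 of that paper as the case without pruning, shows that the average excess objective after $T$ rounds is $O(\ln T/T)$ plus a term controlled by the amount of pruning.

The shortest earlier route to this theorem that we know adds an error term to the argument of Hazan, Agarwal and Kale [5], which telescopes the squared distance to the optimum. This is the route of [14]. Removal is also treated as a gradient error in work on budgeted kernel methods [12, 13]. Two difficulties lengthen the argument. First, the gradient of the regularizer is unbounded, so the iterates must be bounded by a separate induction. This step is present even in concise treatments without pruning [6]. Second, a deletion can move the model away from the optimum, and the resulting error term is controlled by bounding the optimum as well.

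We avoid both difficulties by following the pattern of Novikoff's Perceptron proof [8], in which the update rule is squared to control the norm of the model and summed to control its correlation with a comparator. In the squared rule, pruning has a favorable sign and can be dropped, while the regularizer is absorbed into a telescoping sum. In the summed rule, pruning is a single additive term.

Several ingredients are known for SGD without pruning. Panagiotakopoulos and Tsampouka [9] write the binary SVM update as a Perceptron update. They square it to bound the norm of the model and also derive a dual lower bound, but do not prove a convergence rate. The squared norm of the averaged sub-gradient is the dual potential in the analyses of Shalev-Shwartz and Kakade [10] and Xiao [15], and Xiao obtains our leading constant in the unpruned case. Perceptron arguments have also been adapted to removal in order to prove mistake bounds [1]. Our contribution is a direct calculation that covers pruning and dispenses with the auxiliary bounds.

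**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $W_t$ | Weight matrix at the start of round $t$ |
| $l_t,\ P_t$ | Loss and regularized objective of round $t$ |
| $Y_t$ | Sub-gradient of $l_t$ at $W_t$, multiplied by $-1/\lambda$ |
| $\Delta_t$ | Columns deleted in round $t$ |
| $c,\ k$ | Pruning constant and pruning interval |
| $\rho$ | The constant $\sqrt2/\lambda$ |

## 2. PRELIMINARIES

This section recalls the algorithm of [14] and records its immediate properties (1)–(4), which are all that the main proof uses. Table 1 lists the symbols.

### 2.1 Multi-Hyperplane Objective

A model is a matrix $W$ whose column $w_{i,j}$ is the $j$-th weight of class $i$. Norms and inner products of matrices are Frobenius. Round $t$ supplies an instance $x_t$ with $\|x_t\|\le1$, its label $y_t$, and the index $z_t$ of a weight of class $y_t$. For $\lambda>0$, let

$$
l_t(W)=\max\Big(0,\ 1+\max_{i\ne y_t,\ j}w_{i,j}^{\top}x_t-w_{y_t,z_t}^{\top}x_t\Big),\qquad
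P_t(W)=\frac\lambda2\|W\|^2+l_t(W).
$$

We write $W^*$ for the minimizer of this objective averaged over the training set, with the assignments $z$ fixed.

The number of weights per class may be infinite. In that case matrices have finite norm and the inner maximum is a supremum. It is attained at every iterate, since iterates have finitely many nonzero columns.

### 2.2 SGD with Pruning

Training starts from $W_1=0$. If $l_t(W_t)=0$, let $Y_t=0$. Otherwise, let $(i_t,j_t)$ attain the inner maximum at $W_t$, and let $Y_t$ have $x_t/\lambda$ in column $(y_t,z_t)$, $-x_t/\lambda$ in column $(i_t,j_t)$, and zeros elsewhere. Then $-\lambda Y_t$ is the gradient of an affine piece of $l_t$ that is active at $W_t$. Hence, for every matrix $U$,

$$
l_t(W_t)-l_t(U)\le\lambda\langle Y_t,\,U-W_t\rangle,\qquad \|Y_t\|\le\rho:=\sqrt2/\lambda. \tag{1}
$$

SGD subtracts from $W_t$ the sub-gradient $\lambda(W_t-Y_t)$ times the learning rate $1/(\lambda t)$. Pruning then sets some columns to zero. If $\Delta_t$ holds the deleted columns, a full round is

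$$
t\,(W_{t+1}+\Delta_t)=(t-1)W_t+Y_t. \tag{2}
$$

Setting columns to zero does not increase the norm, so

$$
\|W_{t+1}\|\le\|W_{t+1}+\Delta_t\|. \tag{3}
$$

Pruning takes place after every $k$ rounds, subject to $\|\Delta_t\|\le c/((t-1)\lambda)$ with $c\ge0$. In the other rounds $\Delta_t=0$. The threshold is undefined at $t=1$, so we take $\Delta_1=0$; Section 3.1 shows that this convention is harmless. At most $T/k$ of the first $T$ rounds prune, and $t/(t-1)\le2$ for $t\ge2$. Thus, for every $T$,

$$
\sum_{t=1}^T t\,\|\Delta_t\|\le\frac{2cT}{k\lambda}. \tag{4}
$$

## 3. CONVERGENCE OF SGD WITH PRUNING

We first state the main bound and recover the theorems of [14] from it. We then record two by-products of the calculation, neither of which is needed for the main bound.

### 3.1 Main Bound

**THEOREM 1.** *Run SGD with pruning on any sequence $(x_t,y_t,z_t)$ with $\|x_t\|\le1$. For every $T\ge1$ and every matrix $U$,*

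$$
\frac1T\sum_{t=1}^T\big(P_t(W_t)-P_t(U)\big)\le\frac{\ln T+3}{\lambda T}+\frac{2\sqrt2\,c}{k\lambda}. \tag{5}
$$

The Appendix contains the proof. Since $\ln T+3\le(8+c)(\ln T+1)$ and $\sqrt2\le4+c$, the choice $U=W^*$ gives the published statement.

**COROLLARY 1** (Theorem 3 of [14], and Theorem 1 of [14] when $c=0$). *Under the same conditions,*

$$
\frac1T\sum_{t=1}^T\big(P_t(W_t)-P_t(W^*)\big)\le\frac{(8+c)(\ln T+1)}{\lambda T}+\frac{2(4+c)c}{k\lambda}.
$$

One could instead read the threshold at $t=1$ as infinite and allow any columns to be deleted in that round. Then $\|\Delta_1\|\le\|Y_1\|\le\rho$. This adds $\rho$ to the right side of (4), and hence $2/(\lambda T)$ to that of (5). Corollary 1 still follows.

### 3.2 General Perturbations

Theorem 1 exploits the fact (3) that pruning deletes columns, whereas the argument of [14] uses only the size of $\Delta_t$. The same calculation also covers that generality.

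**PROPOSITION 1.** *Let the $\Delta_t$ in (2) be arbitrary matrices that satisfy (4) for every $T$, with (3) not assumed. Then (5) holds with its last term replaced by*

$$
\frac{4\sqrt2\,c}{k\lambda}+\frac{2c^2}{k^2\lambda}.
$$

This quantity is at most $2(4+c)c/(k\lambda)$, so Corollary 1 holds for such perturbations too.

### 3.3 Small Regularization

When $\lambda$ is small, it pays to keep the norm of the comparator in the bound.

**PROPOSITION 2.** *In Theorem 1, the last term of (5) may be replaced by $2c\|U\|/k$. For $U=W^*$ this is at most $2\sqrt2\,c/(k\sqrt\lambda)$.*

For example, the experiments in [14] use $c=10$ and $k=10^4$. At $\lambda=10^{-4}$, the pruning term of Corollary 1 equals $280$, while that of Proposition 2 is below $0.29$. For scale, the objective of the zero model is $1$.

## 4. COMPARISON WITH EARLIER PROOFS

Table 2 lists the steps that each argument uses.

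**Table 2: Ingredients of the proofs**

| | AMM proof [14] | Classical proof [5, 6] | Theorem 1 |
|---|---|---|---|
| Covers pruning | yes | no | yes |
| Sub-gradient inequality and telescoping | used | used | used |
| Inductive bound on the iterates | used | used | not used |
| Bound on the regularized sub-gradient | used | used | not used |
| Bound on the optimum | cited | not used | not used |
| Bound on the distance to the optimum | used | not used | not used |

**Norm vs. Distance.** The classical proof bounds the squared length of the whole step, which involves $W_t$. We expand the square with the shrinkage factor left in place. The inequality $t^2\ge(t-1)(t+1)$ then makes the terms in $\|W_t\|^2$ telescope, and only $\|Y_t\|^2$ remains. This removes the induction even when $c=0$. Grimmer [3] also avoids bounding the iterates, by means of a growth condition and a different learning rate, and without pruning.

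**Direct Calculation vs. Duality.** Without pruning, SGD is an instance of dual averaging, and logarithmic regret follows from general frameworks [4, 7, 10, 15]. These identify each iterate as the minimizer of an aggregated model and then apply duality or stability arguments. A pruned iterate is in general no longer that minimizer. Our proof does not need it to be one, because the inequality (3) suffices.

**Stated vs. Derived Constants.** With pruning, the estimates printed in [14] end with the gradient bound $6+c$. This gives the coefficient $(6+c)^2/2$ where the theorem states $8+c$. Corollary 1 confirms that the stated coefficient is valid.

## 5. CONCLUSIONS

Pruning can increase the distance from a model to the optimum, but it never increases the norm of the model. Measuring progress by the norm reduces the convergence theorem for AMM to two manipulations of its update rule and improves the bound. The loss enters the main proof only through (1), so the proof applies to any convex loss with bounded sub-gradients and to any compression step that does not increase the norm and obeys (4).

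## APPENDIX

**Proof of Theorem 1:** Let $\bar Y=\frac1T\sum_{t=1}^TY_t$. By (1) and the inequality $2\langle\bar Y,U\rangle-\|U\|^2\le\|\bar Y\|^2$,

$$
\frac2\lambda\sum_{t=1}^T\big(P_t(W_t)-P_t(U)\big)\le\sum_{t=1}^T\big(\|W_t\|^2-2\langle Y_t,W_t\rangle\big)+T\|\bar Y\|^2. \tag{6}
$$

*Square the update.* By (2) and (3), $(t^2-1)\|W_{t+1}\|^2\le\|(t-1)W_t+Y_t\|^2$. For $t\ge2$, expanding the square and dividing by $t-1$ gives

$$
\|W_t\|^2-2\langle Y_t,W_t\rangle\le t\|W_t\|^2-(t+1)\|W_{t+1}\|^2+\frac{\rho^2}{t-1}.
$$

Sum this over $2\le t\le T$. Since $W_1=0$, $\|W_2\|\le\|Y_1\|\le\rho$ and $\sum_{t=2}^T\frac1{t-1}\le\ln T+1$,

$$
\sum_{t=1}^T\big(\|W_t\|^2-2\langle Y_t,W_t\rangle\big)\le\rho^2(\ln T+3)-T\|W_{T+1}\|^2. \tag{7}
$$

*Sum the update.* Adding (2) over $1\le t\le T$ gives

$$
T(\bar Y-W_{T+1})=\sum_{t=1}^Tt\,\Delta_t. \tag{8}
$$

Using $\|A\|^2-\|B\|^2\le2\langle A,A-B\rangle$, then $\|\bar Y\|\le\rho$ and (4), we get

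$$
T\|\bar Y\|^2-T\|W_{T+1}\|^2\le2\Big\langle\bar Y,\ \sum_{t=1}^Tt\,\Delta_t\Big\rangle\le\frac{4\rho cT}{k\lambda}. \tag{9}
$$

By (7) and (9), the right side of (6) is at most $\rho^2(\ln T+3)+4\rho cT/(k\lambda)$. Multiplying by $\lambda/(2T)$ and substituting $\rho=\sqrt2/\lambda$ gives (5). ∎

**Proof of Proposition 1:** Inequality (6) and identity (8) do not use (3). Let $M_1=0$ and $M_{t+1}=(Y_1+\dots+Y_t)/t$. These matrices satisfy (2) and (3) with the same $Y_t$ and zero perturbations. The derivation of (7) used only these two relations, the zero start and $\|Y_t\|\le\rho$. Since $M_{T+1}=\bar Y$, it gives

$$
\sum_{t=1}^T\big(\|M_t\|^2-2\langle Y_t,M_t\rangle\big)+T\|\bar Y\|^2\le\rho^2(\ln T+3).
$$

We have $W_1=M_1$, and for $t\ge2$, (8) and (4) at horizon $t-1$ give $\|W_t-M_t\|\le\varepsilon:=2c/(k\lambda)$. As $\|M_t\|\le\rho$, replacing $M_t$ by $W_t$ changes the $t$-th summand by

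$$
2\langle M_t-Y_t,\ W_t-M_t\rangle+\|W_t-M_t\|^2\le4\rho\varepsilon+\varepsilon^2.
$$

The right side of (6) is therefore at most $\rho^2(\ln T+3)+T(4\rho\varepsilon+\varepsilon^2)$. Multiplying by $\lambda/(2T)$ gives the claim. ∎

**Proof of Proposition 2:** In deriving (6), keep the term $T(2\langle\bar Y,U\rangle-\|U\|^2)$ instead of bounding it by $T\|\bar Y\|^2$. By (8) and (4), it equals

$$
T\big(2\langle W_{T+1},U\rangle-\|U\|^2\big)+2\Big\langle\sum_{t=1}^Tt\,\Delta_t,\ U\Big\rangle\le T\|W_{T+1}\|^2+\frac{4cT\|U\|}{k\lambda}.
$$

Adding (7) and multiplying by $\lambda/(2T)$ proves the first claim. The losses are nonnegative and the zero matrix has objective $1$, so $\frac\lambda2\|W^*\|^2\le1$. This proves the second claim. ∎
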